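# Decentralized Design of Near-Optimal Nonnegative Network Weights in Nearly Optimal Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—The speed of a decentralized algorithm depends on its link weights, and the best weights are usually found by a centralized semidefinite program. We show that a connected, undirected, synchronous network of $n$ nodes can find them itself. Let $\gamma$ be the largest spectral gap attainable with symmetric nonnegative weights that sum to at most one at every node. We give a randomized algorithm with $O(\log n)$-bit messages that, with high probability, outputs weights with gap at least $(1-\varepsilon)\gamma$ after $\gamma^{-1/2}(\varepsilon^{-1}\log n)^{O(1)}$ rounds. The nodes know only $n$, their identifiers and their own links. For fixed $\varepsilon$, the cost matches, up to logarithms, the standard bound for one accelerated averaging run with the optimal weights already in place. We also prove that $\Omega(\gamma^{-1/2})$ rounds are necessary in the worst case, for any fixed approximation factor and even with unbounded messages. Finally, we design weights on $O(n\log n)$ links for the weighted alternating direction method of multipliers (ADMM) of Ling, Liu, Shi and Tian. For smooth strongly convex objectives, our guaranteed rate is at least a constant times the best rate that their task-independent bound certifies for nonnegative weights. Against signed weights the loss is $O(\log 2\Delta)$, where $\Delta$ is the maximum degree.**

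***Index Terms*—Decentralized network, weight design, fastest mixing Markov chain, weighted ADMM, round complexity.**

## I. Introduction

In decentralized consensus optimization, $n$ nodes that talk only to their neighbors solve

$$\min_x\ \sum_{i=1}^n f_i(x), \tag{1}$$

where $f_i$ is private to node $i$. The usual algorithms combine neighboring iterates through a weighted Laplacian, whose spectral gap controls their convergence bounds. The choice of weights can matter greatly. On two equal cliques joined by a perfect matching, Metropolis weights have gap $O(1/n)$, while the best weights have gap at least $1/2$.

Ling, Liu, Shi and Tian [1] introduced a weighted ADMM and chose its weights by a semidefinite program. That program needs the whole topology at one place, and they left its decentralized solution open. The same difficulty affects the fastest mixing Markov chain [2] and fastest linear averaging [3]. It appears circular: judging a set of weights requires mixing across the network, and fast mixing requires good weights.

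This paper shows that the circularity costs only logarithmic factors. With optimal weights of gap $\gamma$, accelerated averaging takes $O(\gamma^{-1/2})$ rounds per digit of accuracy. Nearly optimal weights can be computed from scratch in nearly the same number of rounds.

### A. Related Works

Given a Laplacian with condition number $\chi$, smooth strongly convex problems with condition number $\kappa$ can be solved in $O(\sqrt{\kappa\chi})$ rounds per digit [4], [5]. These results take the weights as given.

Boyd, Ghosh, Prabhakar and Shah [6] optimize weights by a subgradient method with decentralized eigenvector computations. Rokade and Kalaimani [7] solve the averaging design by a distributed ADMM. Du and Wai [8] refine weights on directed graphs using the iterates of the task. To our knowledge, no earlier method with short messages reaches near-optimal weights in a number of rounds close to $\gamma^{-1/2}$.

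The dual of the design problem is an embedding problem [9]. It underlies the Cheeger inequalities in [10]–[12], where random projection is a main tool. Lau, Tung and Wang [13] apply matrix multiplicative weights to such programs in the centralized setting.

We borrow several ideas.

- Our outer loop is the sketched multiplicative weights method of Arora and Kale [14]. As there and in the cut-matching game [15], a response that is itself a Laplacian cannot overfit the sketch.
- Our response is a nonlinear resolvent, similar to hypergraph PageRank [16].
- Our smoothing resembles fair bandwidth allocation [17], and our price iteration resembles unbalanced Sinkhorn scaling [18].

### B. Our Contributions and Paper Organization

Section II develops the algorithm. Section III proves that it finds $(1-\varepsilon)$-optimal nonnegative weights in $\gamma^{-1/2}(\varepsilon^{-1}\log n)^{O(1)}$ rounds (Theorem 2). It also proves that the factor $\gamma^{-1/2}$ is necessary in the worst case (Theorem 3). Section IV makes the weights sparse and applies them to the weighted ADMM (Theorem 4). Section V concludes, and the appendices contain the longer proofs.

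The results are asymptotic. The logarithmic factors are large, and we report no experiments.

### C. Notations

For weights $w$ on the edges of a multigraph, $L_w$ is the Laplacian and $\deg_w(v)$ is the total weight at $v$. The second smallest eigenvalue is $\lambda_2$, and $\Pi=I-\mathbf 1\mathbf 1^T/n$. Row $v$ of a matrix $X$ is $X_v$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|X\|_Q^2=\langle X,QX\rangle$. The entrywise product is $\circ$. The letter $C$ denotes an absolute constant that may change from line to line.

## II. Algorithm Development

### A. Problem Statement

*Network model.* The network is a connected undirected graph $G=(V,E)$ with $n\ge2$ nodes and maximum degree $\Delta$. Let $N[v]$ consist of $v$ and its neighbors.

We design weights on a multigraph $H$, which is either $G$ or the *two-hop multigraph* $G^{(2)}$. For every node $v$ and every pair of distinct nodes $u,u'\in N[v]$, the latter has an edge $(u,u';v)$ joining $u$ and $u'$. Node $v$ manages this edge. Both choices of $H$ have maximum degree at most $n^2$. The design problem is

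$$\gamma(H)=\max_{w\in\mathcal W}\lambda_2(L_w),\qquad \mathcal W=\{w\ge0:\ \deg_w(v)\le1\ \text{for all }v\}. \tag{2}$$

For $H=G$, this maximizes the gap $\lambda_2(L_w)$ of the symmetric stochastic matrix $I-L_w$. We abbreviate $\gamma=\gamma(H)$. The trace gives $\gamma\le2$, and weight $1/n$ on a spanning tree gives $\gamma\ge n^{-3}$.

*Communication model.* In each synchronous round, a node may send $O(\log n)$ bits over each of its links in $G$. Nodes know $n$ and their own links. They have private randomness and distinct $O(\log n)$-bit identifiers. Local computation is not charged.

### B. Smoothed Energy and Node Prices

Fix a scale $s\ge1$ and an accuracy $0<\varepsilon\le1/300$. With sufficiently large absolute constants $C_0,C_1$, put

$$\ell=\frac1\varepsilon\ln\frac{ns}{\varepsilon},\qquad T=\Big\lceil\frac{\ln n}{\varepsilon^2}\Big\rceil,\qquad k=\Big\lceil \frac{C_0\ell}{\varepsilon}\Big\rceil,$$

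$$\tau=\frac{\varepsilon e^{-\ell}}{ns},\qquad \Gamma=C_1ns^2,\qquad q=\Big\lceil\frac1\varepsilon\ln\frac{4n^2\Gamma}{\tau}\Big\rceil .$$

Then $T,k,q=O(\ell^2)$ and $\varepsilon T\le\ell$.

For $X\in\mathbb R^{n\times k}$, we need a smooth, locally computable substitute for $\max_{w\in\mathcal W}\langle X,L_wX\rangle$. For an edge $e=uv$, let $c_e=\|X_u-X_v\|^2+\tau$. Give every node a price $y_v>0$ and a soft budget

$$b(y_v)=\Big(\frac{y_v}{\Gamma+y_v}\Big)^{1/q}<1 .$$

Define

$$\mathcal E(X)=\min_{y>0}\ \Big(1-\frac1q\Big)\sum_v\int_0^{y_v}b(z)\,dz+\frac1q\sum_{e=uv}\frac{c_e^{\,q}}{(y_u+y_v)^{q-1}}. \tag{3}$$

At the minimizing prices, set $r_e=c_e/(y_u+y_v)$ and $w_e(X)=r_e^{\,q-1}$.

The prices are computed by iterating a map $P$. Its coordinate $P_v(y)$ is the unique $z>0$ such that

$$b(z)=\sum_{e=uv}\Big(\frac{c_e}{z+y_u}\Big)^q, \tag{4}$$

where the sum runs over the edges at $v$.

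### C. Weight Design Algorithm

Define

$$M(w)=I-(I+sL_w)^{-1},\qquad \sigma=\frac{s\gamma}{1+s\gamma}.$$

**Algorithm 1: Weight design at scale $s$.**

For $t=1,\dots,T+1$:

1. Each node draws its row of $\Xi_t\in\{\pm k^{-1/2}\}^{n\times k}$ uniformly and independently.
2. Compute $Y_t\approx e^{-S_t/2}\,\Xi_t$, where $S_t=\varepsilon\sum_{j<t}M(w_j)$.
3. If $t\le T$, approximately minimize $\|X-Y_t\|^2+s\,\mathcal E(X)$ by Nesterov's method. Obtain each gradient by iterating $P$. At the final $X$, set $w_t\approx e^{-2\varepsilon}w(X)$.

Output $\bar w=T^{-1}\sum_{t\le T}w_t$.

All approximations are made with *negligible* error. This means that, for any prescribed constant $C$, the error can be made at most $e^{-C\ell}$ by raising the constants in the iteration counts and sending numbers with $O(\ell)$ bits. Multiplying a negligible error by $e^{O(\ell)}$ leaves it negligible.

### D. Connection With Conventional Multiplicative Weights

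The conventional method responds to $Y_t$ with a maximum weight matching. A matching Laplacian has norm $2$, while the target eigenvalue is $\gamma$. The usual analysis therefore needs about $1/\gamma$ iterations, each with a diffusion of about $\gamma^{-1/2}$ rounds.

Algorithm 1 responds with $M(w)$ instead. For $s\asymp1/\gamma$, both its norm and its target eigenvalue $\sigma$ are of order one, so $T$ iterations suffice. Finding the response is a nonlinear problem, but (3) gives it condition number $O(qs)$ regardless of the degrees.

## III. Accuracy and Round Complexity

### A. Supporting Lemmas

**Lemma 1 (Smoothed energy).** For every $X$, the minimizer in (3) exists, is unique, and satisfies $b(y_v)=\sum_{e\ni v}r_e^q$. Moreover:

- (a) $\deg_{w(X)}(v)\le e^\varepsilon$ for all $v$.
- (b) $\mathcal E$ is convex, and its gradient $2L_{w(X)}X$ is $16q$-Lipschitz.
- (c) $\langle X,L_{w(X)}X\rangle\ge(1-\varepsilon)\gamma\|\Pi X\|^2-2n\tau$.

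*Proof:* The function $c^q/p^{q-1}$ is jointly convex for $c,p>0$ and increasing in $c$. Hence the objective $\Phi(X,y)$ in (3) is jointly convex, and $\mathcal E$ is convex. In $y$, the objective is coercive and has a positive definite Hessian. At a boundary point with $y_v=0$ and finite value, its derivative in $y_v$ is negative. So the minimizer is unique and interior, and stationarity gives the stated identity.

For (a), Hölder's inequality gives

$$\sum_{e\ni v}r_e^{q-1}\le n^{2/q}\,b(y_v)^{1-1/q}\le e^\varepsilon.$$

For (b), the implicit function theorem shows that $\mathcal E$ is smooth, with gradient $\nabla_X\Phi=2L_{w(X)}X$. Its Hessian is a Schur complement of the Hessian of $\Phi$, and so is at most $\nabla^2_{XX}\Phi$. In a direction $Z$, edge $e=uv$ contributes

$$2w_e\|Z_u-Z_v\|^2+\frac{4(q-1)w_e}{c_e}\langle X_u-X_v,Z_u-Z_v\rangle^2\le4q\,w_e\|Z_u-Z_v\|^2 .$$

By (a), $\|L_{w(X)}\|_2\le4$, which proves (b).

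For (c), let $w^*$ solve (2). Since $r_e^q\le b(y_v)<1$, we have $c_e\le y_u+y_v$. Therefore

$$\gamma\|\Pi X\|^2\le\sum_e w_e^*c_e\le\sum_vy_v .$$

The choice of $q$ gives $b(z)\ge1-\varepsilon$ for $z\ge\tau$. Thus

$$\sum_ew_ec_e=\sum_{e=uv}r_e^q(y_u+y_v)=\sum_vy_vb(y_v)\ge(1-\varepsilon)\sum_vy_v-n\tau .$$

The left side equals $\langle X,L_{w(X)}X\rangle+\tau\sum_ew_e$, and $\sum_ew_e\le n$. ∎

**Lemma 2 (Local computation of prices).** Suppose that all $c_e\le\Gamma/2$ and $\|X\|\le e^{O(\ell)}$. In $\ell^{O(1)}$ rounds, the network computes $w(X)$ with negligible relative error and $\nabla\mathcal E(X)$ with negligible error.

*Proof:* For $z\ge\Gamma$, the left side of (4) is at least $1/2$, and the right side is at most $n^22^{-q}<1/2$. So $P$ maps $[0,\Gamma]^V$ into itself.

Put $z=P_v(y)$ and $J=q\sum_{e=uv}c_e^q(z+y_u)^{-q-1}$. Implicit differentiation gives

$$\sum_u\Big|\frac{\partial P_v}{\partial y_u}\Big|=\frac{J}{J+b'(z)} .$$

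By (4), $J\le qb(z)/z$. Since $z\le\Gamma$, we also have $b'(z)\ge b(z)/(2qz)$. Hence $P$ is a contraction in the maximum norm, with factor $2q^2/(2q^2+1)$. Its fixed point is the minimizer in (3).

It follows that $O(q^2\ell)$ iterations give the prices with negligible additive error, even if each iteration has negligible error. The exact prices satisfy $y_u+y_v\ge c_e\ge\tau$, so the resulting weights have negligible relative error.

For $H=G$, node $v$ solves (4) after receiving its neighbors' rows and prices. Both ends of an edge compute its weight from the same rounded data. Rounding $X$ changes the gradient negligibly, by Lemma 1(b).

For $H=G^{(2)}$, every manager receives the rows and prices of its closed neighborhood. A node solves (4) by $O(\ell)$ bisection steps. At each step, every adjacent manager returns its part of the sum as one floating-point number. A relative error $\zeta$ in the sum moves the root by $O(q\Gamma\zeta)$, because $zb'(z)/b(z)\ge1/(2q)$. Managers store the weights of their edges. To multiply by a Laplacian, a manager returns one aggregated row to each neighbor. ∎

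**Lemma 3 (One response).** Given $Y$ with $\|Y\|\le2\sqrt n$, Step 3 takes $\sqrt s\,\ell^{O(1)}$ rounds and returns $w\in\mathcal W$ with

$$\langle Y,M(w)Y\rangle\ge(\sigma-4\varepsilon)\|\Pi Y\|^2-3sn\tau .$$

*Proof:* See Appendix A. ∎

### B. Accuracy at a Given Scale

**Theorem 1.** Algorithm 1 takes $\sqrt s\,\ell^{O(1)}$ rounds and returns $\bar w\in\mathcal W$. With probability at least $1-1/(4ns)$,

$$\frac{s\lambda_2(L_{\bar w})}{1+s\lambda_2(L_{\bar w})}\ge\sigma-13\varepsilon, \tag{5}$$

and the estimate $\hat\sigma=-(\varepsilon T)^{-1}\ln\|\Pi Y_{T+1}\|^2$ lies in $[\sigma-15\varepsilon,\ \sigma+\varepsilon]$.

*Proof:* See Appendix B. ∎

Algorithm 1 uses no identifiers, leader or global sums. If $\gamma$ is known within a constant factor, (5) already gives weights with gap $(1-O(\varepsilon))\gamma$. Global coordination is needed only to find the scale.

### C. Unknown Scale

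**Theorem 2.** Let $H$ be $G$ or $G^{(2)}$, and let $0<\varepsilon\le1/2$. There is a randomized algorithm in the model of Section II-A that, with probability at least $1-1/(2n)$, stops after

$$\gamma(H)^{-1/2}\,(\varepsilon^{-1}\log n)^{O(1)}$$

rounds and returns $w\in\mathcal W$ with $\lambda_2(L_w)\ge(1-\varepsilon)\gamma(H)$. It also returns a number $s$ with $2<s\gamma(H)<8$.

*Proof:* The diameter of $G$ is $O(\gamma^{-1/2}\log n)$. Indeed, a Chebyshev polynomial of that degree in the optimal Laplacian is within spectral distance $1/(2n)$ of $\mathbf 1\mathbf 1^T/n$, so it has no zero entry. A leader and a breadth-first tree can be constructed in a number of rounds proportional to the diameter [19].

Run Algorithm 1 with accuracy $\varepsilon'=\varepsilon/300$ for $s=1,2,4,\dots$. After each run, compute $\hat\sigma$ over the tree, and stop if $\hat\sigma\ge3/4$. The failure probabilities sum to at most $1/(2n)$.

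If no run fails, stopping implies $\sigma>2/3$, that is, $s\gamma>2$. In particular, the first run does not stop. Continuing implies $\sigma<4/5$, that is, $s\gamma<4$. Hence the last scale satisfies $2<s\gamma<8$.

At this scale, (5) and $\lambda_2(L_{\bar w})\le\gamma$ give

$$1-\frac{\lambda_2(L_{\bar w})}{\gamma}\le13\varepsilon'\,\frac{(1+s\gamma)^2}{s\gamma}\le132\varepsilon'\le\varepsilon .$$

There are $O(\log n)$ runs, all with $s<8/\gamma\le8n^3$. This gives the round bound. ∎

### D. Lower Bound

**Theorem 3.** For all integers $K\ge1$ and $h\ge2$, there are $K$ connected graphs on the same $4Kh^2+1$ nodes, each with $1/(Ch^2)\le\gamma\le1/h^2$, that have the following property. Suppose a randomized algorithm runs for $h$ rounds, after which every node outputs the weights of its links, and these form some $w\in\mathcal W$. Then on one of the graphs,

$$\mathbb E\,\lambda_2(L_w)\le C\gamma/K .$$

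This holds even if messages are unbounded and the nodes know the family.

*Proof:* See Appendix C. ∎

Thus every fixed approximation factor requires $\Omega(\gamma^{-1/2})$ rounds on some graphs with arbitrarily small $\gamma$.

## IV. Minimizing Communication Cost

### A. Using Limited Communication Links

As in [1], we also want few active links. The sampling method of Spielman and Srivastava [20] fits within the same round budget.

**Corollary 1.** With probability at least $1-1/n$, the weights in Theorem 2 can also be required to use $O(\varepsilon^{-2}n\log n)$ edges of $H$, with $O(\varepsilon^{-2}\gamma^{-1}\log n)$ edges at each node.

*Proof:* Apply Theorem 2 with accuracy $\varepsilon/4$, so that $\lambda_2(L_w)\ge1/s$. Let $R_e$ be the effective resistance of $e$. Draw independent sign vectors $\xi_e$ of unit length and dimension $O(\log n)$, and compute

$$Z=(L_w+I/s)^{-1}\sum_{e=uv}\sqrt{w_e}\,(\mathbf e_u-\mathbf e_v)\xi_e^T ,$$

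where $\mathbf e_u$ is a coordinate vector. This takes one resolvent computation, as in Appendix B.

For $e=uv$, the mean of $\|Z_u-Z_v\|^2$ lies in $[R_e/4,R_e]$. By the concentration bound (9) below, all $R_e$ are thus known within a constant factor.

Keep each edge independently with probability $p_e\asymp\min\{1,C\varepsilon^{-2}w_eR_e\ln n\}$, and give it weight $w_e/p_e$. With high probability, the new Laplacian lies between $(1-\varepsilon/4)L_w$ and $(1+\varepsilon/4)L_w$ [20], [21]. Dividing by $1+\varepsilon/4$ restores feasibility.

The edge counts follow from Chernoff's bound, since $\sum_ew_eR_e=n-1$ and $\sum_{e\ni v}w_eR_e\le2s$. Large enough constants make the additional failure probability at most $1/(2n)$. ∎

### B. Designing the Weighted ADMM

Assume that each $f_i$ is $\mu$-strongly convex with $L_f$-Lipschitz gradient. Let $\kappa=L_f/\mu$ and $f(X)=\sum_if_i(X_i)$.

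A pair $(D,A)$ is *admissible* if:

- $D$ is diagonal with positive diagonal entries;
- $A$ is symmetric, with off-diagonal support in $G$;
- $D\pm A\succeq0$, and the null space of $D-A$ is spanned by $\mathbf 1$.

Starting from $\Lambda^0=0$, the weighted ADMM is

$$\begin{aligned}X^{j+1}&=\arg\min_X\ f(X)+\langle X,\Lambda^j-(D+A)X^j\rangle+\langle X,DX\rangle,\\ \Lambda^{j+1}&=\Lambda^j+(D-A)X^{j+1}.\end{aligned}$$

Let $X^*$ be the consensual solution of (1) and $\Lambda^*=-\nabla f(X^*)$. Following [1], we say that the method has rate $\delta$ if $V_j\ge(1+\delta)V_{j+1}$ for all $j$, where

$$V_j=\|\Lambda^j-\Lambda^*\|^2_{(D-A)^\dagger}+\|X^j-X^*\|^2_{D+A}.$$

The design program (15) of [1] maximizes $\lambda_2(D-A)/\|D+A\|_2$. Let $\alpha_\pm$ be the supremum of this ratio over all admissible pairs. Let $\alpha_+$ be the supremum over pairs in which $A$ has nonnegative off-diagonal entries.

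For a pair with ratio $a$, the rate certified by [1, Corollary 1] is at most

$$\min\Big\{a,\ \frac{2\mu}{\|D+A\|_2+L_f^2/\lambda_2(D-A)}\Big\}\le\delta(a):=\min\Big\{a,\frac{\sqrt a}{\kappa}\Big\}.$$

**Theorem 4.** Suppose the nodes know $L_f$, and let $\gamma_2=\gamma(G^{(2)})$. With probability at least $1-1/n$, the network computes in $\gamma_2^{-1/2}(\log 2n)^{O(1)}$ rounds an admissible pair on $O(n\log n)$ links for which the weighted ADMM has rate $\delta(\gamma_2)/264$. Moreover,

$$\alpha_+\le16\gamma_2,\qquad \alpha_\pm\le C\log(2\Delta)\,\gamma_2 . \tag{6}$$

The rate is therefore at least $\delta(\alpha_+)/C$ and at least $\delta(\alpha_\pm)/(C\log2\Delta)$.

*Proof:* See Appendix D. ∎

### C. Discussions

Theorem 4 compares guaranteed rates. It does not assert that our pair has the best true ADMM rate, or that it maximizes the ratio used in [1]. Our convergence proof needs a weaker condition than a bound on $\|D+A\|_2$, so its guarantee can be polynomially better. On a star, $\gamma_2\ge1$, whereas testing the leaf with the smallest weight gives $\alpha_\pm\le2/\sqrt{n-1}$.

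Since $\delta(\gamma_2)\le\gamma_2$, the design time is, up to logarithms, at most the square root of the guaranteed number of ADMM iterations per digit.

Similarly, Theorem 2 with $\varepsilon=1/2$ gives a Laplacian with condition number at most $4/\gamma(G)$. The method of [5] then solves (1) in $O(\sqrt{\kappa/\gamma(G)})$ rounds per digit. The design cost is paid once and does not depend on $\kappa$, the dimension of $x$, or the data.

## V. Conclusion

A network with short messages can compute nearly optimal nonnegative mixing weights in $\gamma^{-1/2}$ rounds, up to logarithms, and this dependence is necessary in the worst case. The same algorithm gives a decentralized design for the weighted ADMM, as requested in [1]. Its guaranteed rate is within a logarithmic factor of that of the centralized design, and sometimes polynomially better. It remains open to reduce the logarithmic factors to a practical size and to maintain the weights as links change.

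## Appendix A: Proof of Lemma 3

We use the following consequence of [22, Proposition 4]. Let $\varphi$ be $2$-strongly convex with $\beta$-Lipschitz gradient and minimizer $X^\circ$. Run Nesterov's constant-momentum method with gradient errors of norm at most $\zeta$. Its iterates satisfy

$$\|X^{(j)}-X^\circ\|^2\le C\Big[\big(1-\sqrt{2/\beta}\big)^j\big(\varphi(X^{(0)})-\varphi(X^\circ)\big)+\beta\zeta^2\Big]. \tag{7}$$

Apply this to $\varphi(X)=\|X-Y\|^2+s\mathcal E(X)$, with $\beta=2+16qs$ and $X^{(0)}=Y$. Lemma 1 gives

$$\varphi(Y)-\varphi(X^\circ)\le\tfrac14\|\nabla\varphi(Y)\|^2\le16s^2\|Y\|^2 .$$

Also $X^\circ=(I+sL_{w(X^\circ)})^{-1}Y$, so $\|X^\circ\|\le\|Y\|$.

As long as the earlier gradient errors are negligible, (7) bounds the next query point by $Cs\sqrt n$ in norm. This constant does not depend on $C_1$. For large $C_1$, that point has all $c_e\le\Gamma/2$, so Lemma 2 makes the next gradient error negligible too. By induction, this holds throughout.

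After $O(\sqrt{qs}\,\ell)$ steps we have a point $X$ with negligible $\|\nabla\varphi(X)\|$. Lemma 2 provides weights $\hat w$ with negligible relative error from $w(X)$. We can therefore ensure

$$\deg_{\hat w}\le e^{2\varepsilon},\qquad \|X-Y+sL_{\hat w}X\|^2\le sn\tau,$$

$$\langle X,L_{\hat w}X\rangle\ge(1-2\varepsilon)\gamma\|\Pi X\|^2-2n\tau .$$

Now use the identity

$$\langle Y,M(\hat w)Y\rangle=\min_Z\ \|Z-Y\|^2+s\langle Z,L_{\hat w}Z\rangle . \tag{8}$$

The value at $Z=X$ exceeds this minimum by at most the squared residual, which is at most $sn\tau$. Hence

$$\begin{aligned}\langle Y,M(\hat w)Y\rangle&\ge\|X-Y\|^2+(1-2\varepsilon)s\gamma\|\Pi X\|^2-3sn\tau\\&\ge(1-2\varepsilon)\sigma\|\Pi Y\|^2-3sn\tau .\end{aligned}$$

The second line follows by minimizing over $X$. Finally, $w=e^{-2\varepsilon}\hat w$ lies in $\mathcal W$, and $M(w)\succeq e^{-2\varepsilon}M(\hat w)$. Since $e^{-2\varepsilon}(1-2\varepsilon)\sigma\ge\sigma-4\varepsilon$, the lemma follows. ∎

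## Appendix B: Proof of Theorem 1

*Cost of Step 2.* By (7) and (8), applying $(I+sL_{w_j})^{-1}$ to an input of norm $e^{O(\ell)}$, with negligible error, takes $O(\sqrt s\,\ell)$ Laplacian products. One product with $S_t$ needs at most $T$ such computations.

Since $\|S_t\|_2\le\ell$, a Taylor polynomial of degree $O(\ell)$ approximates $e^{-S_t/2}$ with negligible error. Evaluating it amplifies intermediate errors by at most $e^{O(\ell)}$. In particular, $\|Y_t\|\le2\sqrt n$. Together with Lemma 3, this proves the round bound and $\bar w\in\mathcal W$.

*The response cannot overfit the sketch.* For a fixed vector $a$, the random sign matrix satisfies [23]

$$\Pr\Big[\,\big|\|a^T\Xi_t\|^2-\|a\|^2\big|>\varepsilon\|a\|^2\Big]\le2e^{-k\varepsilon^2/8}. \tag{9}$$

The matrix $S_t$ is independent of $\Xi_t$. Apply (9) to all differences of two rows of $e^{-S_t/2}$, for all $t$. For large $C_0$, all these squared distances are preserved within a factor $1\pm\varepsilon$ with probability at least $1-1/(4ns)$. Assume this event.

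Put $\Psi_t=\operatorname{tr}(\Pi e^{-S_t})\ge e^{-\ell}$. Let $B\preceq I$ be any Laplacian with nonnegative weights on the complete graph. Its quadratic form is a nonnegative combination of squared row distances, and $\operatorname{tr}(Be^{-S_t})\le\Psi_t$. Allowing also for the negligible error in $Y_t$, we obtain

$$\big|\langle Y_t,BY_t\rangle-\operatorname{tr}(Be^{-S_t})\big|\le2\varepsilon\Psi_t . \tag{10}$$

This holds simultaneously for all such $B$, even those chosen after seeing $Y_t$.

The inverse of $I+sL_{w_t}$ is symmetric and entrywise nonnegative, with unit row sums. Hence $M_t=M(w_t)$ is such a Laplacian, as is $\Pi$. Apply (10) to both. Lemma 3 and $sn\tau\le\varepsilon\Psi_t$ then give

$$\operatorname{tr}(M_te^{-S_t})\ge(\sigma-11\varepsilon)\Psi_t .$$

*Decrease of the potential.* We have $e^{-\varepsilon M_t}\preceq I-\varepsilon(1-\varepsilon)M_t$. The Golden–Thompson inequality on $\mathbf 1^\perp$ yields

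$$\Psi_{t+1}\le\Psi_t-\varepsilon(1-\varepsilon)\operatorname{tr}(M_te^{-S_t})\le\Psi_t\,e^{-\varepsilon(\sigma-12\varepsilon)} .$$

Let $m=\lambda_2(T^{-1}\sum_tM_t)$. Then

$$e^{-\varepsilon Tm}\le\Psi_{T+1}\le ne^{-\varepsilon Tm}. \tag{11}$$

Since $\Psi_1\le n$ and $\ln n\le\varepsilon^2T$, it follows that $m\ge\sigma-13\varepsilon$.

The matrix inverse is operator convex, so $M(\bar w)\succeq T^{-1}\sum_tM_t$. Therefore

$$\sigma-13\varepsilon\le m\le\frac{s\lambda_2(L_{\bar w})}{1+s\lambda_2(L_{\bar w})}\le\sigma,$$

which proves (5). Finally, (10) with $B=\Pi$ and (11) give $m-2\varepsilon\le\hat\sigma\le m+\varepsilon$. ∎

## Appendix C: Proof of Theorem 3

*Construction.* Take cliques $U_1,\dots,U_K$ of size $h^2$, a clique $U_0$ of size $Kh^2$, and a gate node $o$. Join $o$ to one node of each clique, called its port. For each $j\ge1$, join $U_j$ to $U_0$ by $h$ paths with $2h+1$ edges each. All path endpoints are distinct and differ from the ports.

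Obtain $G_i$ by deleting the middle edge of every path from $U_i$.

*The gate cannot identify $i$.* The endpoints of all middle edges are more than $h$ hops from $o$. Its output thus has the same distribution in every $G_i$. Its weights sum to at most one, so for some $i$ the weight $a_i$ on its link to $U_i$ has expectation at most $1/K$.

In $G_i$, the clique $U_i$ and its attached half-paths form a set of $2h^2\le n/2$ nodes. The link to $o$ is the only edge leaving this set. Testing its indicator gives $\lambda_2(L_w)\le a_i/h^2$. Hence $\mathbb E\lambda_2(L_w)\le1/(Kh^2)$ for this $i$, and $\gamma(G_i)\le1/h^2$ for every $i$.

*Good weights exist.* Put weight $1/(2|U_j|)$ on the edges inside $U_j$. Put weight $1/2$ on the path edges and on the links from $o$ to $U_0$ and $U_i$. The remaining weights are zero, and the result lies in $\mathcal W$.

For a vector $x$, let $F=x^TL_wx$, and let $m_j$ be the mean of $x$ on $U_j$. The clique edges give

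$$\sum_j\sum_{v\in U_j}(x_v-m_j)^2\le2F .$$

For $j\notin\{0,i\}$, let $(a,a')$ range over the endpoint pairs of the $h$ paths from $U_j$. Then

$$h(m_j-m_0)^2\le3\sum_{(a,a')}\big[(m_j-x_a)^2+(x_a-x_{a'})^2+(x_{a'}-m_0)^2\big].$$

Apply Cauchy–Schwarz along each path and sum over $j$. The right sides total at most $ChF$. The two weighted links at the gate likewise give $(m_i-m_0)^2+(x_o-m_0)^2\le CF$. Thus $\sum_j(m_j-m_0)^2\le CF$.

Assign each half-path to its clique. Cauchy–Schwarz shows that the squared deviations of all path nodes from their clique means total at most $Ch^2F$. Each $U_j$ with $j\ge1$, together with its half-paths, has $2h^2$ nodes. Therefore $\sum_v(x_v-m_0)^2\le Ch^2F$, and $\gamma(G_i)\ge1/(Ch^2)$. ∎

## Appendix D: Proof of Theorem 4

*Step 1: The weights.* Apply Corollary 1 to $G^{(2)}$ with $\varepsilon=1/2$. It returns $s<8/\gamma_2$ and weights $\omega$ on $O(n\log n)$ edges, with $\lambda_2(L_\omega)\ge1/s$. For each link $uv$ of $G$, set

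$$p_{uv}=\sum_{u'}\omega_{(u,u';v)},\qquad w_{uv}=p_{uv}+p_{vu}.$$

These weights use $O(n\log n)$ links, and $\sum_vp_{uv}\le1$ for every $u$. The inequality

$$(x_u-x_{u'})^2\le2(x_u-x_v)^2+2(x_{u'}-x_v)^2$$

gives $L_\omega\preceq2L_w$.

Let $D$ and $A$ be $L_f\sqrt s$ times the degree and adjacency matrices of $w$. This pair is admissible. Write $L=D-A$ and $Q=D+A$. Multiply $(x_u+x_v)^2\le8x_u^2+2(x_u-x_v)^2$ by $p_{uv}$ and sum over ordered pairs. Together with $L_\omega\preceq2L_w$, this gives

$$Q\preceq\rho I+2L,\qquad \rho=8L_f\sqrt s,\qquad \lambda:=\lambda_2(L)\ge\frac{L_f}{2\sqrt s}. \tag{12}$$

*Step 2: The rate.* Put $Z=X^{j+1}-X^*$ and $W=X^{j+1}-X^j$. For any admissible pair, equations (7) and (29) of [1] state that

$$\Lambda^{j+1}-\Lambda^*=-\big(\nabla f(X^{j+1})-\nabla f(X^*)\big)-QW,$$

$$V_j-V_{j+1}\ge2\mu\|Z\|^2+\|Z\|_L^2+\|W\|_Q^2 .$$

By (12), $\|(L^\dagger)^{1/2}Q^{1/2}\|_2^2\le\rho/\lambda+2$. The first identity and (12) then give

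$$V_{j+1}\le\Big(\frac{2\rho}\lambda+4\Big)\|W\|_Q^2+\Big(\frac{2L_f^2}\lambda+\rho\Big)\|Z\|^2+2\|Z\|_L^2 .$$

Comparing coefficients shows that the method has rate

$$\min\Big\{\frac1{32s+4},\ \frac1{6\kappa\sqrt s}\Big\}\ge\frac{\delta(\gamma_2)}{264}.$$

*Step 3: Comparison with nonnegative weights.* Now let $(D,A)$ be any admissible pair. Again write $L=D-A$ and $Q=D+A$, scaled so that $\|Q\|_2=1$. Since $L\mathbf 1=0$ and $Q$ has a nonnegative diagonal, $\operatorname{tr}L\le\mathbf 1^TQ\mathbf 1\le n$. Thus $\lambda_2(L)\le2$, and in proving (6) we may assume $\gamma_2\le1/8$.

Minimax and linear programming duality for (2), as in [9], give a matrix $F$ and numbers $g_v\ge0$ with

$$\Pi F=F,\qquad\|F\|=1,\qquad\sum_vg_v=\gamma_2,$$

$$\|F_u-F_{u'}\|^2\le g_u+g_{u'}\quad\text{whenever }u,u'\in N[v]\text{ for some }v.$$

Let $\pi(v)$ minimize $g$ over $N[v]$, and set $F'_v=F_{\pi(v)}$. Then $\|F'_v-F_u\|^2\le2g_u$ for every $u\in N[v]$. This has two consequences. First, $\|\Pi F'\|\ge1-\sqrt{2\gamma_2}\ge1/2$. Second, the matrix $\Theta_{uv}=\|F'_u-F'_v\|^2$ satisfies

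$$\Theta_{uv}\le8\min\{g_u,g_v\}\quad\text{on every link }uv. \tag{13}$$

Testing $L$ on $F'$ gives

$$\lambda_2(L)\le4\langle F',LF'\rangle=2\sum_{u,v}Q_{uv}\Theta_{uv}. \tag{14}$$

If the link weights are nonnegative, so are all entries of $Q$. Then (14) is at most $16\sum_{u,v}Q_{uv}\sqrt{g_ug_v}\le16\gamma_2$.

*Step 4: Comparison with signed weights.* Let $B$ be a submatrix of $Q$, and suppose that $\Theta_{uv}\le R$ wherever $B_{uv}\ne0$. We claim that

$$\|B\circ\Theta\|_2\le32mR,\qquad m=\lceil\ln(\Delta+1)\rceil . \tag{15}$$

Scale to $R=1$, and let $B(t)$ have entries $B_{uv}e^{-t\Theta_{uv}}$. For $t\ge0$, the Gaussian kernel is a Gram matrix of unit vectors, so $\|B(t)\|_2\le1$.

Let $\tilde B(t)$ be its Taylor polynomial of degree $m$. On $[0,m/8]$, each entry of the remainder has absolute value at most

$$|B_{uv}|\frac{(m/8)^{m+1}}{(m+1)!}\le|B_{uv}|e^{-m}.$$

The absolute row and column sums of $B$ are at most $\sqrt{\Delta+1}$. Hence the remainder has spectral norm at most one, and $\|\tilde B(t)\|_2\le2$ on this interval.

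Markov's inequality bounds the derivative of a degree-$m$ polynomial on $[0,a]$ by $2m^2/a$ times its maximum absolute value. Applying it to $x^T\tilde B(t)y$ for unit vectors $x,y$ gives $\|\tilde B'(0)\|_2\le32m$. This is (15).

For integers $i$, let $U_i=\{v:4^{i-1}<g_v\le4^i\}$ and $a_i=4^i|U_i|$. Then $\sum_ia_i\le4\gamma_2$. By (13), nodes with $g_v=0$ contribute nothing to (14). Applying (15) to each block $U_i\times U_j$, with $R=8\cdot4^{\min(i,j)}$, gives

$$\sum_{u,v}Q_{uv}\Theta_{uv}\le256m\sum_{i,j}2^{-|i-j|}\sqrt{a_ia_j}\le768m\sum_ia_i\le3072\,m\gamma_2 .$$

With (14), this proves (6). ∎
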